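# Congruence Closure Modulo Permutation Equations and Horn Clauses of Width Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *width* of an equational Horn clause is the number of its distinct subterms that are neither variables nor ground. We show that, modulo any fixed finite set of Horn clauses of width at most two, a congruence closure for ground equations of total size $n$ can be constructed in $O(n\log n)$ time on a random access machine. Each ground query is then answered in linear time. Kim and Lynch obtained $O(n^3)$ for fixed permutation equations together with idempotency, nilpotency and unit laws. Width two covers these axioms, all shallow equations, and the injectivity, cancellation, selector and quasigroup laws, in any combination. If permutation equations of arity at most $k$ are supplied in the input, in addition to the fixed clauses, the construction takes $O(2^{(\log k)^{O(1)}}n\log n)$ time after polynomial preprocessing. At width three, there is a fixed finite theory whose word problem is undecidable.

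## 1 Introduction

Congruence closure decides which ground equations follow from given ones, and it is the basis of equality reasoning in program verifiers and SMT solvers. For uninterpreted function symbols, the algorithm of Downey, Sethi and Tarjan [9] takes $O(n\log n)$ time. Kapur [13] and Bachmair, Tiwari and Vigneron [5] recast congruence closure as completion: subterms are named by new constants, and the result is a convergent system of flat rewrite rules.

Kim and Lynch [17] extended this approach to a fixed set $E$ of permutation equations, together with a set $B$ of idempotency, nilpotency or unit rules for a binary symbol. Their main theorem constructs a congruence closure modulo $E\cup B$ in $O(n^3)$ time.

Several neighbouring classes of axioms have been studied. Kapur [14] treats conditional ground equations and some interpreted symbols. Shallow theories, whose variables occur at depth at most one, have a decidable word problem [8], which Nieuwenhuis [20] solves in polynomial time for a fixed signature. Baader and Kapur [2] give a polynomial time procedure for strongly shallow identities combined with injective symbols. Nelson and Oppen [19] obtain average time $O(n\log n)$ for lists. The saturation procedure of Lynch and Morawska [18] yields a decision procedure when it halts, with an $O(n\log n)$ bound for some theories. Recent work on associative-commutative symbols [15] and on groups [16] concerns associativity, which lies outside the class considered here.

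In this paper, we show that a single syntactic condition guarantees the bound $O(n\log n)$. The axioms may be any fixed finite set of Horn clauses of width at most two. They may be conditional or nested, they may share function symbols, and they need not be orientable. This improves the theorem of Kim and Lynch in both running time and scope. It also gives the bound $O(n\log n)$ for every fixed shallow theory, with or without injective symbols. For fixed permutation equations alone, the bound already follows by adding all permuted copies of the flat equations and applying [9]. For width two in general, we know of no earlier proof even of decidability.

The main step is an embedding lemma. After a finite saturation of the axioms, an incomplete table of operations extends to a model unless at most two of its entries already conflict. Solving word problems by completing partial algebras is due to Evans [10], who applied it to quasigroups and loops. Its connection with polynomial time was developed by Burris [7] and Ganzinger [12]. We find conflicts without listing all pairs of entries, using the signature tables and the smaller-half argument of [9].

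We also let the axioms vary. For axioms of width at most two and bounded arity, the word problem remains polynomial. Permutation equations of unbounded arity cost a factor quasipolynomial in the arity, by Babai's canonical forms [4]; computational group theory was applied to permutative equations earlier in [6]. Three short reductions show the limits of these results.

## 2 Preliminaries

We follow [3] for term rewriting. Let $\mathcal F$ be a finite signature and $\mathcal X$ a countably infinite set of variables. A term is *compound* if it is neither a variable nor a constant. The *size* of an expression is its number of symbol occurrences.

A *Horn clause* is a universally quantified formula
$$s_1\approx t_1\wedge\dots\wedge s_r\approx t_r\Rightarrow s\approx t\qquad(r\ge0).$$
Its *width* is the number of distinct non-ground compound terms that occur in it as subterms. For a finite set $H$ of clauses, $\|H\|$ denotes its size plus two.

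We write $T\models\varphi$ if $\varphi$ holds in every algebra satisfying $T$, reading rewrite rules as equations. Horn clauses are preserved by direct powers. The *word problem* modulo $T$ asks whether $T\cup P\models s\approx t$, for a finite set $P$ of ground equations and ground terms $s,t$.

A *permutation equation* has the form $f(x_1,\dots,x_k)\approx f(x_{\pi(1)},\dots,x_{\pi(k)})$ with $\pi\in\mathrm{Sym}(k)$. For a finite set $E$ of such equations, let $\mathcal F_E$ be its set of function symbols, and let $G_f$ be the group generated by the permutations given for $f$. We write $s\approx_E t$ for $E\models s\approx t$. If $\bar c$ and $\bar d$ are tuples of constants, then $f(\bar c)\approx_E f(\bar d)$ exactly when they lie in the same $G_f$-orbit, since $E$ applies only at the root.

**Example 1.** The following axioms have width at most two.

- Every shallow equation. This includes permutation equations, idempotency $I=\{g(x,x)\to x\}$, nilpotency $N=\{g(x,x)\to0\}$, and the unit laws $U=\{g(x,0)\to x,\ g(0,x)\to x\}$.
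- Injectivity, $f(\bar x)\approx f(\bar y)\Rightarrow x_i\approx y_i$, and cancellation, $g(x,y)\approx g(x,z)\Rightarrow y\approx z$.
- Nested laws such as $\mathit{car}(\mathit{cons}(x,y))\approx x$, $\ i(i(x))\approx x$, $\ x\cdot(x\backslash y)\approx y$ and $x\sqcap(x\sqcup y)\approx x$.

Associativity has width four.

The relation $\to_{R,E}$ replaces a subterm that is $E$-equal to $l\sigma$ by $r\sigma$, where $l\to r\in R$. We call $R,E$ *convergent modulo $E$* if $\approx_E\circ\to_R\circ\approx_E$ terminates and any two terms equal modulo $R\cup E$ have $E$-equal $\to_{R,E}$-normal forms.

A *canonizer* for $E$ maps each term $t=f(\bar c)$ with $f\in\mathcal F_E$ and constant arguments to a term $\mathit{can}(t)\approx_E t$, so that $E$-equal terms have the same image. Its *cost* $q\ge1$ bounds the time of one call, including writing the result. For other head symbols we put $\mathit{can}(t)=t$. The following result is used only in Corollary 11(ii).

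**Theorem 1** (Babai [4]). *Given generators of $G\le\mathrm{Sym}(k)$, polynomially many in $k$, and a string $w\in\{1,\dots,k\}^k$, one can compute in time $2^{(\log k)^{O(1)}}$ a string in the $G$-orbit of $w$ which, for a fixed list of generators, depends only on that orbit.*

Running times refer to a unit-cost random access machine with logarithmic word length, with symbols coded by integers. A dictionary operation on a key of $\ell$ integers takes $O(\ell)$ worst-case time. For this we use a trie, storing the child of node $i$ under letter $j$ at address $(i+j)^2+i$ of a lazily initialized array [1, Exercise 2.12]. This needs a quadratic range of addresses. Hashing gives the same time bounds in expectation, with space proportional to the stored keys.

## 3 Congruence closure modulo Horn clauses of width two

In this section, $H$ is a finite set of Horn clauses of width at most two, and $h$ is the maximum of $1$ and the arities occurring in $H$. The set $E$ consists of permutation equations whose symbols do not occur in $H$. This separation loses no generality, because a permutation equation can be moved into $H$. We put $T=E\cup H$, and $P$ is a set of ground equations of size at most $n$, where $n\ge2$.

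**Definition 2.** Let $K$ be a finite set of constants outside $\mathcal F$. As in [5], a *$D$-rule* has the form $f(c_1,\dots,c_k)\to c$ and a *$C$-rule* has the form $c\to d$, where $f\in\mathcal F$, $k\ge0$ and $c,d,c_i\in K$. Let $R=D\cup C$ be a set of such rules. A constant of $K$ is *live* if it is not the left-hand side of a rule in $C$. We call $R$ a *congruence closure modulo $T$ for $P$* if:

1. each constant of $K$ is $R$-convertible to a ground $\mathcal F$-term, and each subterm of $P$ rewrites by $R$ to a live constant;
2. $T\cup R$ and $T\cup P$ entail the same equations between ground $\mathcal F$-terms;
3. the left-hand side of each $C$-rule occurs nowhere else in $R$;
4. $T\cup R\not\models c\approx d$ for distinct live constants $c,d$.

Thus two subterms of $P$ are equal modulo $T\cup P$ exactly when they rewrite to the same live constant. For the theories of Kim and Lynch, Corollary 12 recovers the convergent systems required in [17].

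A *naming* is a set $D_0$ of $D$-rules in which each $c\in K$ is the right-hand side of exactly one rule $f(c_1,\dots,c_k)\to c$, the constants $c_i$ being introduced before $c$. Then $c$ *names* the term $\tau(c)=f(\tau(c_1),\dots,\tau(c_k))$. We require every subterm of $P$ and every ground subterm of $H$ to have at least one name. Using one name per occurrence gives, in linear time, a naming of size $O(n+\|H\|)$. Write
$$c\sim d\quad\text{if}\quad T\cup P\models\tau(c)\approx\tau(d).$$

**Lemma 3.** *If $\rho:K\to K$ selects a representative of each $\sim$-class, then*
$$R_\rho=D_0\rho\ \cup\ \{c\to\rho(c)\mid c\ne\rho(c)\}$$
*is a congruence closure modulo $T$ for $P$.*

*Proof.* By induction, $\tau(c)$ rewrites to $\rho(c)$. This gives condition 1, and condition 3 holds by construction. The models of $T\cup P\cup D_0$ are the models of $T\cup P$ with each $c$ interpreted as $\tau(c)$, and they satisfy $R_\rho$. Conversely, $R_\rho$ entails $D_0$. It also entails $P$, since the two sides of an equation in $P$ rewrite to the same constant. Hence $T\cup R_\rho$ and $T\cup P\cup D_0$ have the same models, which gives conditions 2 and 4. ∎

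It remains to compute $\sim$. Replacing the maximal ground subterms of $H$ by names, with the same name for identical terms, does not increase width. We therefore consider sets $J$ of clauses of width at most two whose only ground subterms are constants of $K$. Let $A_J$ be the set of constants of $J$, and $\mathcal F_J$ the set of its other function symbols.

**Definition 4.** An *atom* is an equation $f(u_1,\dots,u_k)\approx u_0$ with $f\in\mathcal F_J$ and all $u_i\in\mathcal X\cup A_J$. A *basic clause* has the form $S\Rightarrow u\approx v$, where $S$ is a set of at most two atoms and $u,v\in\mathcal X\cup A_J$. We identify the conclusions $u\approx v$ and $v\approx u$.

The set $J^\flat$ of basic clauses is obtained as follows. In each clause of $J$, repeatedly replace all occurrences of an innermost compound term $t$ by a new variable $z$, and set aside $t\approx z$ as a new premise. After at most two replacements we have an equivalent clause
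$$S\wedge\Gamma\Rightarrow u\approx v,$$
where $S$ consists of the new premises and $\Gamma$ of equations between members of $\mathcal X\cup A_J$. If the equivalence relation generated by $\Gamma$ relates two distinct constants, discard the clause. Otherwise, replace each variable by a representative of its class, choosing the constant if there is one, and delete $\Gamma$. Finally, add for each $f\in\mathcal F_J$ the *functionality clause*
$$f(\bar x)\approx y\wedge f(\bar x)\approx z\Rightarrow y\approx z.$$

The *saturation* $\mathit{Sat}(J)$ is the least set of basic clauses that contains $J^\flat$ and is closed under the rules in Figure 1.

> **INSTANTIATE:**
> $$\frac{S\Rightarrow u\approx v}{S\sigma\Rightarrow u\sigma\approx v\sigma}$$
> if $\sigma$ maps variables into $\mathcal X\cup A_J$.
>
> **DROP:**
> $$\frac{S\cup\{t\approx z\}\Rightarrow u\approx v}{S\Rightarrow u\approx v}$$
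> if the variable $z$ does not occur in $S,t,u,v$.
>
> **CUT:**
> $$\frac{S\cup\{t\approx z\}\Rightarrow z\approx w\qquad\quad S'\cup\{t\approx w\}\Rightarrow u\approx v}{S\cup S'\Rightarrow u\approx v}$$
> if $|S|,|S'|\le1$ and the variable $z$ does not occur in $S,t,w$.
>
> *Figure 1: Saturation rules for basic clauses.*

No rule produces a clause with three atoms. This is why the saturation is finite up to renaming.

**Lemma 5.**

(i) *$J\models\mathit{Sat}(J)$.*

(ii) *A model of $J^\flat$ in which the constants of $A_J$ are pairwise distinct is a model of $J$.*

(iii) *If $\|J\|\le\|H\|$ and the arities in $J$ are at most $h$, then $\mathit{Sat}(J)$ can be listed, up to renaming of variables, in time $\|H\|^{O(h)}$.*

*Proof.* (i) Clearly $J\models J^\flat$, and INSTANTIATE is sound. For DROP, take an assignment satisfying $S$ and give $z$ the value of $t$. For CUT, take an assignment satisfying $S\cup S'$. Giving $z$ the value of $t$ does not affect $S,t,w$, so the first premise shows that $t\approx w$ holds under the original assignment. The second premise then gives $u\approx v$.

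(ii) Consider a clause $S\wedge\Gamma\Rightarrow u\approx v$ from Definition 4 and an assignment satisfying its premises. The members of each class of $\Gamma$ have the same value. Hence no class contains two constants, and the clause was not discarded. Replacing variables by their representatives changes no value, so the corresponding clause of $J^\flat$ gives $u\approx v$.

(iii) A basic clause has at most $2h+4$ variables, so an inference involves at most $6h+12$. Fix a set $X_0$ of that many variables, rename $J^\flat$ into $X_0$, and close under the inferences that use only $X_0$. The result is closed under permutations of $X_0$, and every inference can be renamed into $X_0$. By induction, the result contains a variant of every clause in $\mathit{Sat}(J)$. Since $h\le\|H\|$, there are $\|H\|^{O(h)}$ basic clauses and substitutions over $X_0$. The closure takes time polynomial in this number. ∎

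Let $A_J\subseteq M\subseteq A_J\cup\mathcal X$. A *table* on $M$ is a set $\Theta$ of atoms whose arguments and right-hand sides lie in $M$. Here the variables in $M$ serve as elements of an algebra under construction. A *conflict* of $(M,\Theta)$ is a clause $S\Rightarrow u\approx v$ in $\mathit{Sat}(J)$ such that $S\subseteq\Theta$ and $u,v$ are distinct members of $M$.

**Lemma 6.** *Suppose that $M$ is finite, $|M|\ge2$, and $(M,\Theta)$ has no conflict. Then $J$ has a model whose universe contains $M$, in which each member of $M$ denotes itself and every atom of $\Theta$ is true.*

*Proof.* Let $t=f(m_1,\dots,m_k)$, with $f\in\mathcal F_J$ and $m_i\in M$, be a term to which $\Theta$ gives no value. We show that it can be given a value without creating a conflict. Choose a variable $z\notin M$.

*Case 1: for some $w\in M$ and $S\subseteq\Theta$ with $|S|\le1$, the clause $S\cup\{t\approx z\}\Rightarrow z\approx w$ is in $\mathit{Sat}(J)$.* Add $t\approx w$ to $\Theta$. A conflict of the new table must use the new atom, so it has the form $S'\cup\{t\approx w\}\Rightarrow u\approx v$ with $S'\subseteq\Theta$ and $|S'|\le1$. CUT then gives the conflict $S\cup S'\Rightarrow u\approx v$ of $(M,\Theta)$, which is impossible.

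*Case 2: there is no such clause.* Add $z$ to $M$ and $t\approx z$ to $\Theta$. Suppose that a conflict with conclusion $u\approx v$ arises.

- If it uses the new atom and $z\in\{u,v\}$, then it is a clause as in Case 1.
- If it uses the new atom and $z\notin\{u,v\}$, then DROP gives a conflict of the old table.
- If it does not use the new atom, then $z\in\{u,v\}$, say $u=z$. Since $|M|\ge2$, we can instantiate $z$ by an old element different from $v$. This gives a conflict of the old table.

Each alternative is a contradiction.

Now proceed in rounds. In each round, give values one at a time to the finitely many undefined terms whose arguments were present when the round began. Let $(M_\infty,\Theta_\infty)$ be the union of all stages. It has no conflict, since a conflict would appear at a finite stage.

Every term $f(\bar m)$ with $f\in\mathcal F_J$ and arguments in $M_\infty$ has a value, which is unique by the functionality clauses. We thus have an algebra on $M_\infty$. If an assignment $\sigma$ satisfies the premises of a clause $S\Rightarrow u\approx v$ of $J^\flat$, then $S\sigma\subseteq\Theta_\infty$. The instance $S\sigma\Rightarrow u\sigma\approx v\sigma$ lies in $\mathit{Sat}(J)$ and is not a conflict, so $u\sigma=v\sigma$. The algebra therefore satisfies $J^\flat$, and hence $J$ by Lemma 5(ii). ∎

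The terms added in this proof never have to be generated by the procedure, which only merges constants. A *state* is a tuple $\Sigma=(Q,J,D,C)$. In the *initial state*, $Q=Q_0$ is $P$ with both sides of each equation replaced by names, $J$ is $H$ with its maximal ground subterms replaced by names as above, $D=D_0$, and $C=\emptyset$.

For distinct live constants $c,d$, the state $\Sigma[c\mapsto d]$ is obtained by replacing $c$ by $d$ in all four components and then adding $c\to d$ to $C$. Figure 2 lists the permitted steps. A state is *final* if no step applies.

> Each rule derives $\Sigma[c\mapsto d]$ from $\Sigma=(Q,J,D,C)$, for distinct live constants $c,d$.
>
> **ORIENT:** if $c\approx d$ or $d\approx c$ is in $Q$.
>
> **DEDUCE:** if $s\to c$ and $t\to d$ are in $D$, and $s\approx_E t$.
>
> **PROPAGATE:** if $S\Rightarrow u\approx v$ is in $\mathit{Sat}(J)$, and some substitution $\sigma$ of live constants for variables satisfies $S\sigma\subseteq D$ and $\{u\sigma,v\sigma\}=\{c,d\}$.
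>
> *Figure 2: Inference rules for congruence closure modulo $E\cup H$.*

In a state derived from the initial one, let $\rho(c)$ be the $C$-normal form of $c$. By induction, $Q=Q_0\rho$ and $D\cup C=R_\rho$, and all constants of $J$ are live.

**Lemma 7.** *In every state derived from the initial state, $E\cup Q\cup J\cup D\cup C$ has the same models as $T\cup P\cup D_0$. In particular, $\rho(c)=\rho(d)$ implies $c\sim d$.*

*Proof.* The claim holds initially because $D_0\models c\approx\tau(c)$. In a step, the old state and $E$ entail $c\approx d$; for PROPAGATE this is Lemma 5(i). The new state contains $c\to d$. Given $c\approx d$, replacing $c$ by $d$ preserves the truth of every formula. ∎

**Theorem 8.** *Every derivation from the initial state has at most $|K|$ steps. If it ends in a final state, then $c\sim d$ if and only if $\rho(c)=\rho(d)$, and $D\cup C$ is a congruence closure modulo $T$ for $P$.*

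*Proof.* Each step removes a live constant, which gives the bound. Let $M$ be the set of live constants in the final state. By Lemmas 3 and 7, it suffices to find a model of $E$ and this state in which the members of $M$ are distinct. We may assume $|M|\ge2$.

Regard the members of $M\setminus A_J$ as distinct variables, and let $\Theta$ consist of the rules of $D$ headed by symbols of $\mathcal F_J$. There is no conflict, since PROPAGATE does not apply. Lemma 6 gives a model of $J$ and $\Theta$ containing $M$. Interpret each $c\in K$ as $\rho(c)$.

Fix $m_0\in M$. For $f\in\mathcal F\setminus\mathcal F_J$, let the value of $f(\bar m)$ be $c$ if all arguments lie in $M$ and $D$ contains a rule $t\to c$ with $t\approx_E f(\bar m)$. Otherwise let it be $m_0$. This is well defined because DEDUCE does not apply. For $f\in\mathcal F_E$, the operation is invariant under $G_f$. Since $\mathcal F_E\cap\mathcal F_J=\emptyset$, the resulting algebra satisfies $E,J,D$ and $C$. Every equation in $Q$ is trivial, because ORIENT does not apply. ∎

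We next bound the work spent on replacing constants. Keep one *record* for each rule of $D_0$, even if two records become identical. A *cell* is either an occurrence of a constant of $K$ in a record or an entry of the array $\rho$. With one name per occurrence, there are $W=O(n+\|H\|)$ cells. The *weight* of a live constant is the number of cells holding it. We keep these cells in a linked list, so replacing a constant in them takes time proportional to its weight.

A derivation is *balanced* if it chooses the direction of each merge as follows.

- If neither constant is in $A_J$, it eliminates one of smaller or equal weight.
- If exactly one is in $A_J$, it eliminates the other.
- If both are in $A_J$, it eliminates either, and this step ends the current *phase*.

The set $J$ changes only at the end of a phase.

**Lemma 9.** *A balanced derivation has at most $\|H\|$ phases. In each phase, each cell changes at most $2+\log_2W$ times.*

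*Proof.* Ending a phase decreases $|A_J|$, which is initially at most $\|H\|-2$. The weight of the constant held by a cell never decreases, and it at least doubles when the cell changes in a merge of the first kind. After a change of the second kind, the cell holds a member of $A_J$. It can then change again only in the step that ends the phase. ∎

**Theorem 10.** *Let $H$ be a finite set of Horn clauses of width at most two, and let $h\ge1$ bound its arities. Let $E$ be a finite set of permutation equations on symbols not occurring in $H$, given with a canonizer of cost $q$. For ground equations $P$ of size at most $n$, where $n\ge2$, a congruence closure modulo $E\cup H$ for $P$ can be computed deterministically in time*
$$\|H\|^{O(h)}\cdot q\cdot n\log n.$$

*Proof.* By Lemma 3, it suffices to compute $\sim$.

*Free symbols.* As in [9], we may assume that symbols occurring in neither $E$ nor $H$ have arity at most two. For such a symbol of arity $k>2$, replace $f(t_1,\dots,t_k)$ by
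$$f_k(\cdots f_3(f_2(t_1,t_2),t_3)\cdots,t_k),$$
with new binary symbols $f_2,\dots,f_k$. The size grows by a constant factor.

This translation preserves entailment of ground equations. A countermodel for the translated problem defines one for the original problem. Conversely, a countermodel for the original problem can be made infinite by taking a direct power. Then $f_2,\dots,f_{k-1}$ can be interpreted as injective pairing functions, and $f_k$ can be chosen so that the displayed term computes $f$.

*The procedure.* We maintain a dictionary and an *agenda* of pairs of constants. At the start of each phase, empty the dictionary, reset the agenda to $Q_0$, and list $\mathit{Sat}(J)$ up to renaming. Omit the clauses with conclusion $u\approx u$. Write a clause with a single atom $\alpha$ as $\alpha\wedge\alpha\Rightarrow u\approx v$.

To *fire* a clause $S\Rightarrow u\approx v$ with a substitution $\sigma$ on the variables of $S$ means to put $(u\sigma,v\sigma)$ on the agenda. There is one exception. Call the clause *collapsing* if $u$ or $v$ is a variable not occurring in $S$. Firing a collapsing clause stops the procedure and reports that $\sim$ has a single class.

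To *inspect* a record with current content $t\to c$, do the following.

1. Look up $\mathit{can}(t)$. If a constant $d$ is stored under this key, put $(c,d)$ on the agenda. Otherwise store $c$.
2. Consider each listed clause $\gamma=(\alpha_1\wedge\alpha_2\Rightarrow u\approx v)$ and each $i\in\{1,2\}$ such that $\alpha_i\sigma$ is $t\approx c$ for a substitution $\sigma$ on the variables of $\alpha_i$. Such a $\sigma$ is unique. Form a key from $\gamma$ and the values of $\sigma$ on the variables shared by $\alpha_1$ and $\alpha_2$. Under this key we keep two lists $L_1,L_2$, initially empty. Append $\sigma$ to $L_i$.
   - If $\sigma$ is the first member of $L_i$, fire $\gamma$ with $\sigma\cup\sigma'$ for every $\sigma'\in L_{3-i}$.
   - Otherwise, do so only for the first member $\sigma'$ of $L_{3-i}$, if there is one.

Nothing is deleted from the dictionary during a phase.

After the initialization of a phase, fire the clauses without atoms and inspect every record. Then repeatedly remove a pair $(c,d)$ from the agenda. If $\rho(c)\ne\rho(d)$, merge these two constants in the balanced direction. If this ends the phase, start the next one. Otherwise inspect every record that changed. Stop when the agenda is empty.

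*Each merge is an inference step.* The current $\rho$ maps every earlier content of a record to its current content. It preserves $E$-equality, and during a phase it fixes $A_J$. Thus a pair $(c,d)$ on the agenda with $\rho(c)\ne\rho(d)$ gives an application of ORIENT, DEDUCE or PROPAGATE to $\rho(c),\rho(d)$. For the same reason, when a collapsing clause fires, an instance of its premises lies in $D$. By Lemmas 5(i) and 7, every model of $T\cup P$ then has one element, so the report is correct.

*An empty agenda gives a final state.* Every record has been inspected with its current content during the last phase. Moreover, $\rho$ identifies the two members of each pair put on the agenda in that phase. So ORIENT does not apply. Two records with $E$-equal left-hand sides have both been linked to the same stored constant, so DEDUCE does not apply.

For PROPAGATE, clauses without atoms were handled at the start of the phase. Suppose that $\alpha_1\sigma,\alpha_2\sigma\in D$ for a listed clause $\gamma$. The restrictions $\sigma_1,\sigma_2$ of $\sigma$ to the variables of the two atoms lie in the lists $L_1,L_2$ of a common key. Let $\eta_1,\eta_2$ be the first members of these lists. Whatever the order of insertion, $\gamma$ has been fired with each of
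$$\sigma_1\cup\eta_2,\qquad\eta_1\cup\eta_2,\qquad\eta_1\cup\sigma_2.$$
In particular, $\gamma$ is not collapsing.

If each of $u,v$ is a constant or a variable of $\alpha_1$, the first firing produced $(u\sigma,v\sigma)$. If the same holds for $\alpha_2$, the third did. In the remaining case we may assume that $u$ is a variable of $\alpha_1$ and $v$ is a variable of $\alpha_2$. The three firings then give
$$\rho(u\sigma_1)=\rho(v\eta_2)=\rho(u\eta_1)=\rho(v\sigma_2).$$
In all cases the live constants $u\sigma$ and $v\sigma$ coincide. So the state is final, and Theorem 8 applies.

*Running time.* By Lemma 9, a phase has $O(W\log W)$ cell changes and inspections. By Lemma 5(iii), an inspection takes time $O(q)+\|H\|^{O(h)}$, apart from its firings. Each list is traversed in full at most once, namely when its companion receives its first member. The firings in step 2 therefore number at most twice the list insertions, and each takes $O(h)$ time. There are at most $\|H\|$ phases, each with one saturation, and $W=O(n+\|H\|)$. The stated bound follows. ∎

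**Corollary 11.**

(i) *For every fixed finite set $T$ of Horn clauses of width at most two, a congruence closure modulo $T$ for $P$ can be computed in $O(n\log n)$ time. Afterwards, for any ground terms $s,t$, whether $T\cup P\models s\approx t$ can be decided in $O(|s|+|t|)$ time.*

(ii) *Fix a finite set $H$ of Horn clauses of width at most two. If the input contains both $P$ and an arbitrary set $E$ of permutation equations of arity at most $k$, a congruence closure modulo $E\cup H$ for $P$ can be computed in time $\|E\|^{O(1)}+O(2^{(\log k)^{O(1)}}n\log n)$.*

(iii) *When the Horn clauses of width at most two are themselves part of the input, the word problem is in EXPTIME. It is in P for every fixed bound on the arities occurring in these clauses.*

*Proof.* (i) Apply Theorem 10 with $H=T$ and $E=\emptyset$, after adding $a\approx a$ and $b\approx b$ to $P$ for two new constants $a,b$. (Their names can be omitted from the output by Lemma 3.) If their names are merged, all models have one element and every query is true. Otherwise the premises of a collapsing clause can never be matched, and we keep the dictionary of the last phase.

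Translate the free symbols of a query as in Theorem 10, and name its subterms from the bottom up. Extending the naming does not invalidate earlier inference steps. By Theorem 8, it suffices to restore a final state in constant time after adding one record $f(\bar c)\to z$, where $\bar c$ is live and $z$ is new.

Inspect this record with one change: first make all list insertions, and then fire each inserted substitution only with the first member of the companion list. This takes constant time. Distinct old live constants are not $\sim$-equivalent, so by Lemma 7 any applicable inference must merge $z$ with an old constant. We claim that if there is such an inference, the inspection produces a pair consisting of $z$ and an old constant.

For DEDUCE this follows from step 1. For PROPAGATE, suppose that $u\sigma=z$ and $v\sigma$ is old. The clause is not collapsing, so $u$ occurs in an atom, say $\alpha_1$. Then $\alpha_1\sigma$ is the new record. With the notation of Theorem 10, the clause is fired with $\sigma_1\cup\eta_2$. Either $\eta_2=\sigma_2$, or $\eta_2$ was stored before $z$ was introduced. In both cases the value of $v$ is an old constant, which proves the claim.

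If no such pair appears, the state is final. If a pair consisting of $z$ and an old constant $d$ appears, replace $z$ by $\rho(d)$. Only two cells change, and we make the dictionary insertions for the new content of the record without firing. Only old live constants remain, so the state is again final.

(ii) Remove duplicate equations up to renaming. Move into $H$ those whose symbol occurs in $H$; their number is bounded in terms of $H$. Reduce each remaining generating set to at most $k^2$ permutations in polynomial time [11]. To canonize $f(\bar c)$, replace each argument by its rank among the distinct arguments, apply Theorem 1, and substitute back. The set of arguments is the same throughout an orbit, so this is a canonizer of cost $2^{(\log k)^{O(1)}}$. Now apply Theorem 10.

(iii) Apply Theorem 10 to $P\cup\{s\approx s,\ t\approx t\}$ with $E=\emptyset$. ∎

We now return to the setting of [17]. Let $E$ be any finite set of permutation equations, and let $B$ be one of $\emptyset$, $I$, $N$, $U$, $I\cup U$ and $N\cup U$ for a binary symbol $g$. Given a closure $R$, let $B'$ be $B$ with $0$ replaced by its $R$-normal form $o$. This reading of $0$ is needed for the unit laws: otherwise the peak $x\leftarrow g(x,0)\to g(x,o)$ is not joinable.

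**Corollary 12.** *Let $R$ be the congruence closure modulo $E\cup B$ for $P$ constructed above. Then $(R\cup B'),E$ is convergent modulo $E$ on all terms over $\mathcal F\cup K$ and $\mathcal X$. Two ground $\mathcal F$-terms are equal modulo $P\cup B\cup E$ if and only if their normal forms are $E$-equal. For fixed $E$, the construction takes $O(n\log n)$ time.*

*Proof.* Associate with a term the pair consisting of its number of $\mathcal F$-symbols and its number of non-live constants, both counted by occurrences. Every rule decreases this pair lexicographically, and $E$ preserves it. This proves termination modulo $E$. Irreducibility is invariant under $E$, since each subterm of a term $E$-equal to $t$ is $E$-equal to a subterm of $t$.

Let $t_1,\dots,t_k$ be irreducible and $f\in\mathcal F$. A root reduct of $f(\bar t)$ is a live constant or is $E$-equal to some $t_i$, so it is irreducible. Any two root reducts are $E$-equal:

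- If a $D$-rule applies, all arguments and all root reducts are live constants. The reducts coincide by condition 4 of Definition 2.
- Otherwise only $B'$ applies. An idempotency or nilpotency step requires $t_1\approx_E t_2$ and returns $t_1$ up to $E$, or $o$, respectively. A unit step requires one argument to be $o$ and returns the other up to $E$. If steps of both kinds apply, both arguments and all reducts are $o$.

Define an algebra on the $E$-classes of irreducible terms. The value of $f([t_1],\dots,[t_k])$ is the class of a root reduct of $f(\bar t)$ if there is one, and $[f(\bar t)]$ otherwise. A constant $c\in K$ denotes $[\rho(c)]$. Since $E$-equal terms have the same root reducts, this algebra is well defined and satisfies $E$. By construction it satisfies $R$ and $B'$.

Under the assignment $x\mapsto[x]$, every irreducible term evaluates to its own class. Irreducible terms that are equal modulo $R\cup B'\cup E$ are therefore $E$-equal, which proves convergence. Since $R\cup B'$ and $R\cup B$ are equivalent, the second assertion follows from condition 2 of Definition 2. The time bound is Corollary 11(i). ∎

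The last result shows why the width is restricted and why the arities enter the bounds. *String Isomorphism* asks whether two strings lie in the same orbit of a permutation group given by generators. All three reductions are of a standard kind.

**Proposition 13.**

(i) *Some fixed finite set of equations of width at most three has an undecidable word problem, even for $P=\emptyset$.*

(ii) *Fix a finite set $H$ of Horn clauses of width at most two that has a model with more than one element. The word problem modulo $E\cup H$, with the permutation equations $E$ in the input, is equivalent to String Isomorphism under polynomial time Turing reductions.*

(iii) *When the Horn clauses of width at most two are part of the input and their arities are unbounded, the word problem is PSPACE-hard.*

*Proof.* (i) Take a finitely presented semigroup with undecidable word problem [21]. After adding generators for the prefixes of its relation words, all relations have the form $ab=c$ or $a=b$. Use a unary symbol $f_a$ for each generator, and translate the relations into $f_a(f_b(x))\approx f_c(x)$ and $f_a(x)\approx f_b(x)$. Represent a word $a_1\cdots a_r$ by $f_{a_1}(\cdots f_{a_r}(e)\cdots)$ for a constant $e$. Words that are equal in the semigroup give provably equal terms. For the converse, adjoin an identity $e$ to the semigroup and interpret $f_a$ as left multiplication by $a$.

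(ii) Move the boundedly many equations on symbols of $H$ into $H$, as before. A derivation has at most $|K|$ steps. An applicable step can be found in polynomial time using orbit tests for DEDUCE. This reduces the word problem to String Isomorphism.

Conversely, write the given generators as permutation equations $E$ for a new symbol $f$, and regard the letters of the strings $w,w'$ as new constants. If the strings are in the same orbit, then $E\models f(w)\approx f(w')$. Otherwise take a sufficiently large direct power of a nontrivial model of $H$ and interpret the letters injectively. Let $f$ take one value on the orbit of $w$ and a different value elsewhere. This is a model of $E\cup H$ that separates the two terms.

(iii) Encode the configurations of a polynomial space Turing machine as words of a common polynomial length, so that each move rewrites a factor $abc$ to a factor $a'b'c'$. We may assume a unique accepting configuration $w_{\mathrm{acc}}$. For each such rewrite and each position, take the clause
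$$p(\bar x,a,b,c,\bar y)\approx1\ \Rightarrow\ p(\bar x,a',b',c',\bar y)\approx1.$$
Let $P=\{p(w_0)\approx1\}$, where $w_0$ is the initial configuration. If the machine accepts, then $p(w_{\mathrm{acc}})\approx1$ follows. Otherwise take the algebra on the letters and two new elements $0,1$ in which $p$ is $1$ on the words reachable from $w_0$ and $0$ elsewhere. It is a countermodel. ∎

## 4 Example of congruence closure modulo $E\cup H$

Let $E=\{f(x_1,x_2,x_3)\approx f(x_2,x_3,x_1)\}$, and let $H$ state that $g$ is commutative, idempotent and left cancellative. Apart from functionality, $H^\flat$ consists of:

$$
\begin{array}{ll}
(1)&g(x,y)\approx w\wedge g(y,x)\approx z\Rightarrow z\approx w,\\
(2)&g(x,x)\approx z\Rightarrow z\approx x,\\
(3)&g(x,y)\approx w\wedge g(x,y')\approx w\Rightarrow y\approx y'.
\end{array}
$$

One instance of (3) is $g(y,x)\approx y\wedge g(y,y)\approx y\Rightarrow x\approx y$. CUT with an instance of (2) gives clause (4) below. CUT with the instance $w\mapsto y$ of (1) then gives clause (5).

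$$
\begin{array}{ll}
(4)&g(y,x)\approx y\Rightarrow x\approx y,\\
(5)&g(x,y)\approx y\Rightarrow x\approx y.
\end{array}
$$

Let $P$ consist of
$$f(a_1,a_2,a_3)\approx a_4,\qquad g(a_1,a_4)\approx f(a_2,a_3,a_1),\qquad f(a_3,a_4,a_2)\approx a_5.$$
We use the naming $a_i\to c_i$ for $1\le i\le5$, together with
$$f(c_1,c_2,c_3)\to c_6,\quad g(c_1,c_4)\to c_7,\quad f(c_2,c_3,c_1)\to c_8,\quad f(c_3,c_4,c_2)\to c_9.$$
A derivation proceeds as follows.

| Merge | Rule | Reason |
|---|---|---|
| $c_6\mapsto c_4$, $c_8\mapsto c_7$, $c_9\mapsto c_5$ | ORIENT | the three equations of $P$ |
| $c_7\mapsto c_4$ | DEDUCE | $f(c_2,c_3,c_1)\approx_E f(c_1,c_2,c_3)$ |
| $c_1\mapsto c_4$ | PROPAGATE | clause (5) and $g(c_1,c_4)\to c_4$ |
| $c_5\mapsto c_4$ | DEDUCE | $f(c_3,c_4,c_2)\approx_E f(c_4,c_2,c_3)$ |

The PROPAGATE step abbreviates an argument about $g(a_4,a_1)$ and $g(a_4,a_4)$. Neither term occurs in $P$, and neither is generated.

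The live constants are now $c_2,c_3,c_4$. Interpret them as $1,2,0$ in $\mathbb Z/3\mathbb Z$, with $g(x,y)=-x-y$ and $f$ constantly $0$. This is a model of $E$ and the current state, so the state is final. Its $D$-rules send $a_2$ to $c_2$ and $a_3$ to $c_3$. They send $a_1$, $a_4$, $a_5$, $g(c_4,c_4)$ and the three rotations of $f(c_4,c_2,c_3)$ to $c_4$.

Consider the query $f(g(a_2,a_2),a_3,a_5)\approx a_1$. Clause (2) gives the inner term the value $c_2$. The dictionary then gives $f(c_2,c_3,c_4)$ the value $c_4$, so the equation follows. For the query $f(a_1,a_3,a_2)\approx a_1$, no rotation of $f(c_4,c_3,c_2)$ is in the dictionary. The left-hand side receives a new live constant, so this equation does not follow.

## 5 Conclusion

Congruence closure modulo any fixed finite set of Horn clauses of width at most two takes $O(n\log n)$ time, the bound known for uninterpreted symbols. This replaces the cubic bound of Kim and Lynch and extends it to conditional and nested axioms with shared symbols. Permutation equations can also be supplied in the input, at a cost quasipolynomial in their arity. Width three already allows undecidability.

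We have not proved a superlinear lower bound in $n$. When the clauses are part of the input and have unbounded arity, our results place the word problem between PSPACE-hardness and membership in EXPTIME, and we leave its exact complexity open.
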